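# Almost Everywhere Unique Solvability of Variational Inequalities over Perturbed Polyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

This paper determines when a linear variational inequality over a polyhedral convex set has exactly one solution for almost every feasible constant term. We assume that the section of the matrix in the lineality space of the set is nonsingular, which is automatic if the set has a vertex. The answer consists of finitely many sign conditions: the determinants attached to the faces may vanish but may not have opposite signs, and at certain faces where they vanish the adjugate must have the correct orientation. The same conditions are necessary and sufficient for every feasible problem to have a nonempty connected solution set. This gives a counterpart, for vanishing determinants, of the homeomorphism theorem for normal maps, and it extends the recent solution of Stone's conjecture from the orthant to these polyhedra. We also give a local version in which the right-hand side of the constraints varies over a convex set, and an example showing that the lineality assumption cannot be dropped.

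*Key words:* variational inequality; coherent orientation; normal map; polyhedral convex set; connected solution set; fully semimonotone matrix

*MSC2020 Subject Classification:* Primary: 90C33; Secondary: 90C31, 49J40, 52B11

---

**1. Introduction.** We study the problem of finding $x\in\mathbb R^n$ with

$$w\in Mx+N_{S(u)}(x),\qquad S(u)=\{x\in\mathbb R^n\mid Ax\le u\}. \tag{1}$$

Here $M$ is an $n\times n$ matrix, $A$ is a matrix with rows $a_1,\dots,a_m$, and $N_{S(u)}(x)$ is the normal cone of $S(u)$ at $x$.

We write $\operatorname{rc}P$ for the recession cone of a set $P$, $[P]$ for its characteristic function, $C^\circ$ for the polar of a cone $C$, and pos for the convex conical hull. The *section* $M_L$ of $M$ in a subspace $L$ is the operator on $L$ obtained by applying $M$ and then projecting orthogonally onto $L$. Its determinant is $1$ if $L=\{0\}$. We call $w$ *feasible* if it belongs to the polyhedral convex set

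$$K(u)=MS(u)+(\operatorname{rc}S(u))^\circ .$$

Feasibility is necessary for solvability, and over the orthant it is the usual notion for linear complementarity problems.

Robinson [16] proved that (1) has exactly one solution for every $w$ if and only if it is *coherently oriented*: the sections of $M$ in the subspaces parallel to the faces of $S(u)$ have determinants of a single nonzero sign. Other proofs and equivalent conditions are due to Ralph [15], Scholtes [17], Dontchev and Rockafellar [6], and Ioffe [10]. Lu and Robinson [13] obtained the corresponding local theorem when $u$ varies over a convex set.

These theorems give no positive information once one determinant is zero. Zero determinants occur in linear programs and in many monotone problems. Nevertheless those problems, over a set with a vertex, are well behaved: feasibility implies solvability, the solution is unique for almost every feasible $w$, and the solution sets are connected. Our purpose is to find all problems (1) that behave in this way.

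Assume that the section of $M$ in $\ker A$ is nonsingular. Theorem 4.1 shows that the following properties are then equivalent:

- Almost every feasible $w$ yields exactly one solution.
- The vectors $w$ for which a solution exists form a convex set, and almost every $w$ yields at most one solution.
- Every feasible $w$ yields a nonempty connected solution set.
- The determinants and adjugates of the sections satisfy two explicit sign conditions.

When these hold, the solution set for a feasible $w$ is bounded exactly when $w$ is interior to $K(u)$.

The closest earlier work concerns the orthant. There, fully semimonotone matrices [5] yield at most one solution for almost every $w$, and $Q_0$-matrices are those for which the solvable $w$ form a convex set. Stone [18] conjectured in 1981 that a matrix in both classes has nonnegative principal minors. After partial results such as [14, 4], the conjecture was recently proved in [19], by showing that strongly degenerate complementary cones of dimension $n-1$ lie in the boundary of the solvable set. That is the geometric content, for the orthant, of our second sign condition. Aganagić and Cottle [1] characterized the $Q_0$-matrices among matrices with nonnegative principal minors. Connectedness of solution sets over the orthant was studied by Cao and Ferris [3] and by Jones and Gowda [11]. Our second condition also resembles the one defining the class $L$ of Eaves [7], which Cao and Ferris [2] extended to polyhedra as a sufficient condition for existence.

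The theory for the orthant relies on principal pivoting and on regularization by $M+\epsilon I$, both of which use the fact that the orthant is a product of halflines. Introducing multipliers does not reduce (1) to that theory. For fixed $u$ the constant vector of the resulting problem ranges only over an affine subspace, and its principal minors involve index sets that do not correspond to faces. We therefore argue directly with the faces of $S(u)$, and use none of the results for the orthant. We do use two familiar ideas: degree theory for normal maps, as in [8], and calculation modulo polyhedra that contain lines, as in Lawrence [12].

Section 2 introduces the sign conditions. Section 3 derives a formula for counting solutions and proves that the conditions are sufficient. Section 4 proves necessity and states the main theorem. Section 5 treats local solutions under perturbation of $u$, and nonlinear problems.

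**2. Faces, sections and walls.** Until Theorem 4.1 we fix $u$, write $S=S(u)$, $K=K(u)$ and $R=\operatorname{rc}S$, and assume that $S$ has a vertex. Thus $R$ contains no line, and $R^\circ$ and $K$ have nonempty interiors. All faces are understood to be nonempty.

For a face $F$ of $S$, let $L_F$ be the subspace parallel to $F$ and $N_F$ be the normal cone of $S$ on $\operatorname{ri}F$. Then $\operatorname{span}N_F=L_F^\perp$ and $\operatorname{rc}F=R\cap L_F$, and the cones $N_F$ cover $R^\circ$. Write $M_F$ for the section of $M$ in $L_F$, and put

$$d_F=\det M_F,\qquad K_F=MF+N_F,\qquad X_F(w)=\{x\in F\mid w-Mx\in N_F\}.$$

The solution set $X(w)$ of (1) is the union of the sets $X_F(w)$, and $X_F(w)\ne\emptyset$ exactly when $w\in K_F$. The *solvable set* $\bigcup_FK_F$ is therefore closed. If it is convex then it equals $K$, since it contains $MS$ and its recession cone contains every $N_F$.

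The orthogonal complement of the subspace parallel to $K_F$ is

$$Y_F=\{y\in L_F\mid M^Ty\perp L_F\}=\ker M_F^T. \tag{2}$$

Thus $K_F$ has interior points exactly when $d_F\neq0$, and in that case $(x,v)\mapsto Mx+v$ is one-to-one on $L_F\times L_F^\perp$. Outside finitely many hyperplanes, the number of solutions of (1) is

$$c(w)=\sum_{d_F\ne0}[K_F](w). \tag{3}$$

An *escape direction* of $F$ is a nonzero $x\in\operatorname{rc}F$ with $-Mx\in N_F$. A nonempty set $X_F(w)$ is unbounded exactly when $F$ has an escape direction. Such an $x$ satisfies $M_Fx=0$, so the adjugate of $M_F$ has the form

$$\operatorname{adj}M_F=xy^T,\qquad y\in Y_F. \tag{4}$$

The vector $y$ is nonzero exactly when $M_F$ has nullity one. In that case we call $F$ a *wall* and write $y=y_F$. For a wall, $x$ and $y_F$ are determined up to positive factors, and $K_F$ spans a hyperplane with normal $y_F$.

The two sign conditions are the following.

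- **(D1)** $d_F\ge0$ for every face $F$.
- **(D2)** $M^Ty_F\in N_F$ for every wall $F$.

Coherent orientation implies (D1) and makes (D2) vacuous. Both conditions also hold if $M$ is positive semidefinite, since then $y_F$ is a positive multiple of $x$ and $M^Tx=-Mx$.

EXAMPLE 2.1 Let

$$S=\{x\in\mathbb R^2_+\mid x_1+x_2\ge t\},\qquad M=\begin{bmatrix}0&3\\-1&1\end{bmatrix}.$$

For $t\le0$ the four determinants are $1,0,1,3$ and there is no escape direction. So (D1) and (D2) hold, although the problem is neither monotone nor coherently oriented. For $w=(0,-1)$ the solution set is the segment $[0,1]\times\{0\}$. For $t>0$ a new edge appears, with determinant $-1/2$, and (D1) fails.

We need three elementary lemmas.

LEMMA 2.1 *If $P$ is a polyhedral convex set with a vertex and $R'$ is a face of $\operatorname{rc}P$, then some face $F$ of $P$ has $L_F=\operatorname{span}R'$ and $\operatorname{rc}F=R'$.*

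PROOF. The lineality space of $P+\operatorname{span}R'$ is $\operatorname{span}R'$. A minimal face of that set is therefore a translate of $\operatorname{span}R'$. It meets $P$ in a face containing a translate of $R'$. $\square$

LEMMA 2.2 *Let $a$ be a unit vector in a subspace $L$, and let $L'=L\cap a^\perp$. Then*

$$\det M_{L'}=\langle a,(\operatorname{adj}M_L)a\rangle. \tag{5}$$

*If moreover $0\ne x\in L'$, $M_Lx=0$, $\operatorname{adj}M_L=xy^T$ and $\operatorname{adj}M_{L'}=xy'^T$, then*

$$\langle a,y\rangle=-\langle M^Ty',a\rangle. \tag{6}$$

PROOF. In an orthonormal basis of $L$ ending with $a$, let $B$ be the leading block of $M_L$, representing $M_{L'}$, and let $b$ be the column to its right. The last column of $\operatorname{adj}M_L$ is $(-(\operatorname{adj}B)b,\ \det B)$. Both formulas follow. $\square$

By the *normal* of a facet of $F$ we mean its outer unit normal in $L_F$. The cone $\operatorname{rc}F$ consists of the vectors in $L_F$ having nonpositive inner product with all these normals.

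LEMMA 2.3 *Assume (D1). Let $F$ be a wall with escape direction $x$, and suppose that the inclusion in (D2) holds for every wall properly contained in $F$. Then $y_F\in\operatorname{rc}F$. Further, if a facet $G$ of $F$ has normal $a$ with $\langle a,x\rangle=0>\langle a,y_F\rangle$, then $G$ is a wall with escape direction $x$, and $\langle M^Ty_G,y_F\rangle<0$.*

PROOF. Let $G$ be a facet of $F$ with normal $a$, so that $\langle a,x\rangle\le0$. By (5), $d_G=\langle a,x\rangle\langle a,y_F\rangle$. If $\langle a,x\rangle<0$, then (D1) gives $\langle a,y_F\rangle\le0$.

If $\langle a,x\rangle=0$, then $x$ is an escape direction of $G$, because $N_F\subset N_G$. If $G$ is not a wall, (6) gives $\langle a,y_F\rangle=0$. If $G$ is a wall then $M^Ty_G\in N_G$, so the projection of $M^Ty_G$ onto $L_F$ is $\rho a$ with $\rho\ge0$. Now (6) gives $\langle a,y_F\rangle=-\rho$, and hence $\langle M^Ty_G,y_F\rangle=-\rho^2$. Both assertions follow. $\square$

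For a wall $F$, let $\beta_F$ be the constant value of $\langle M^Ty_F,\cdot\rangle$ on $F$. Under (D1) and (D2) we have $y_F\in R$, and $\beta_F$ is the maximum of that function over $S$. Consequently

$$K\subset\{w\mid\langle y_F,w\rangle\le\beta_F\},\qquad K_F\subset\{w\mid\langle y_F,w\rangle=\beta_F\}. \tag{7}$$

**3. Counting solutions.** Fix a vector $e$ such that $\langle e,z\rangle>0$ for all nonzero $z\in R$, and such that $e$ lies in none of the finitely many proper subspaces of the form $ML_F+L_G^\perp$, where $F$ and $G$ are faces. In particular, $e$ is not parallel to $K_F$ when $d_F=0$. We call $\langle e,x\rangle$ the *level* of $x$. The part of $S$ at or below any given level is compact.

A *cluster* at $w$ is a nonempty collection $\mathcal C$ of faces with the following two properties:

- $X_F(w)$ is nonempty for each $F\in\mathcal C$.
- If $F\in\mathcal C$ and $X_F(w)\cap X_G(w)$ is nonempty, then $G\in\mathcal C$.

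Clusters correspond to the nonempty subsets of $X(w)$ that are both closed and open in it. An *end* at $w$ is a nonempty collection with the same two properties, but with "nonempty" replaced by "unbounded" in each.

The set of $w'$ with $X_F(w')\cap X_G(w')\ne\emptyset$ is closed, and on it the recession cone of this intersection is constant. Hence if $\mathcal C$ is a cluster or end at $w$, and $w'$ is near $w$, then $\{F\in\mathcal C\mid w'\in K_F\}$ is either empty or, respectively, a cluster or end at $w'$. We say that it is *induced* by $\mathcal C$.

For any collection $\mathcal C$ of faces define

$$\varphi_{\mathcal C}=\sum_{F\in\mathcal C}\operatorname{sgn}(d_F)[K_F]+\sum_{\text{walls }F\in\mathcal C}\operatorname{sgn}\langle e,y_F\rangle\,[K_F+\mathbb R_+e],$$

$$\psi_{\mathcal C}=\sum_{\text{walls }F\in\mathcal C}\operatorname{sgn}\langle e,y_F\rangle\,[K_F+\mathbb Re].$$

We write $\varphi$ for $\varphi_{\mathcal C}$ when $\mathcal C$ consists of all faces.

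PROPOSITION 3.1

(i) *The function $\varphi$ is almost everywhere equal to a constant. Under (D1) this constant is $1$.*

(ii) *If $\mathcal C$ is a cluster at $w$, then $\varphi_{\mathcal C}$ is almost everywhere constant near $w$. If $\mathcal C$ is an end at $w$, the same holds for $\psi_{\mathcal C}$.*

PROOF. Suppose first that $S$ is bounded, so that there are no walls or ends. Let $\Pi$ be the Euclidean projector onto $S$. The normal map $z\mapsto M\Pi(z)+z-\Pi(z)$ carries the cell $F+N_F$ affinely onto $K_F$, with determinant $d_F$ [16, Section 2]. It differs from the identity by a bounded map, so its degree is $1$. This is (i). For (ii), $\varphi_{\mathcal C}$ is the degree of this map on a neighborhood isolating the part of the fiber over $w$ that corresponds to $\mathcal C$.

For unbounded $S$ and large $T$ we apply these facts to the polytopes

$$S_T=\{x\in S\mid\langle e,x\rangle\le T\},\qquad S^T=\{x\in S\mid\langle e,x\rangle=T\}.$$

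The faces of $S_T$ are of two kinds. The sets $F_T=F\cap S_T$ have the same determinants and normal cones as the faces $F$. The sets $F^T=F\cap S^T$, for unbounded $F$, have normal cone $N_F+\mathbb R_+e$ in $S_T$. They are also the faces of $S^T$, where the normal cone is $N_F+\mathbb Re$. By (5), the determinant of $F^T$ vanishes if $M_F$ has nullity at least two, and it has the sign of $\langle e,y_F\rangle$ if $F$ is a wall.

To prove the first part of (i), fix $w$ outside a suitable null set and let $T\to\infty$ through the integers. The faces $F_T$ eventually contribute the first sum in $\varphi(w)$. A face $F^T$ contributes the sign of its determinant exactly when $X_F(w-\mu e)$ has a point at level $T$ for some $\mu\ge0$. There are two cases to consider.

CASE 1. $M_F$ has nullity one. Then at most one $\mu$ is possible. For large $T$ there is a contribution exactly when $F$ is a wall and $w\in K_F+\mathbb R_+e$.

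CASE 2. $d_F\ne0$. Write $-e=Mh+v$ with $h\in L_F$ and $v\in L_F^\perp$. The choice of $e$ and Lemma 2.1 ensure that $-e$ is not on the boundary of $\operatorname{rc}K_F$. For large $T$ there is therefore a contribution exactly when

$$0\ne h\in\operatorname{rc}F,\qquad v\in N_F. \tag{8}$$

This condition does not involve $w$.

As the contributions add up to $1$, the function $\varphi$ is almost everywhere constant, and the constant is $1$ if (8) never occurs.

Assume (D1), and suppose that (8) occurs. For a nonzero face $C$ of $R$, let $M_C$ be the section of $M$ in $\operatorname{span}C$, and take polars and interiors in that space. By (8), the face $C=\operatorname{rc}F$ has the property that $M_CC$ meets $\operatorname{int}C^\circ$. Choose a minimal nonzero face $C$ with this property. Then no boundary point of $C$ is mapped into $\operatorname{int}C^\circ$. It follows that $M_C$ is nonsingular, for otherwise we could move to the boundary along its kernel. By connectedness of $\operatorname{int}C^\circ$ we obtain $C^\circ\subset M_CC$.

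Now consider the variational inequality defined by $M_C$ over $C$. As $M_CC$ contains no line, this problem has no escape direction, and it has no solution for $w\notin M_CC$. Its function $\varphi$ therefore vanishes outside $M_CC$. But it satisfies (D1) by Lemma 2.1, so its function $\varphi$ is positive on $C^\circ$. This contradicts the constancy already proved, and establishes (i).

For (ii), take $T$ so large that each nonempty $X_F(w)$ has a point below level $T$, and that $X_F(w)\cap X_G(w)$ has a point at level $T$ exactly when it is unbounded. If $X_F(w)$ is unbounded then $d_F=0$, so $X_F(w-\mu e)=\emptyset$ for $\mu\neq0$. Apply this to the smallest face containing a point of $X(w)$ at level $T$. It shows that such a point belongs to no $X(w-\mu e)$ with $\mu\ne0$.

Therefore a cluster $\mathcal C$ yields a cluster for $S_T$, consisting of the $F_T$ with $F\in\mathcal C$ and the $F^T$ with $F\in\mathcal C$ and $X_F(w)$ unbounded. Likewise an end $\mathcal C$ yields the cluster $\{F^T\mid F\in\mathcal C\}$ for $S^T$. Let $F\in\mathcal C$, and let $w'\in K_F$ be near $w$. If $d_F\ne0$, the single point of $X_F(w')$ lies below level $T$. If $F$ is a wall, the halfline $X_F(w')$ crosses level $T$. The signed sums for these two clusters therefore agree near $w$ with $\varphi_{\mathcal C}$ and $\psi_{\mathcal C}$, and the bounded case gives (ii). $\square$

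We call the constant in (ii) the *weight* of the cluster or end. Under (D1) and (D2), Lemma 2.3 gives $\langle e,y_F\rangle>0$ for every wall, so all terms in $\varphi_{\mathcal C}$ and $\psi_{\mathcal C}$ are nonnegative. The weight is then zero exactly when $\mathcal C$ contains neither a wall nor a face with $d_F\ne0$.

A degree argument cannot detect a part of the solution set that has weight zero. The next proposition excludes such parts by translating them into faces of lower dimension.

PROPOSITION 3.2 *Under (D1) and (D2), every cluster and every end has positive weight.*

PROOF. We treat clusters first and ends afterwards, with a common preparation. Suppose that $\mathcal C$ is a cluster, or an end, of weight zero at some $w$. Among all objects of the same kind choose it so that the largest dimension of its members is as small as possible.

Take $F\in\mathcal C$ with $K_F$ of largest dimension. Move $w$ slightly within $K_F$, avoiding each $K_G$ whose affine hull does not contain $K_F$, and replace $\mathcal C$ by the induced collection. All $K_G$ with $G\in\mathcal C$ now have the same affine hull. By (2) the spaces $Y_G$ all equal one nonzero subspace $Y$.

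Choose a nonzero $y\in Y$ with $-y\notin R$. If $\dim Y\ge2$, do this by taking $\langle e,y\rangle=0$. If $\dim Y=1$ then, because $\mathcal C$ contains no wall, it is a cluster and its sets $X_F(w)$ are bounded. Put $\beta=\langle y,w\rangle$ and $w_s=w-sMy$. Since $\langle y,My\rangle=0$, we have $\langle y,w_s\rangle=\beta$ for all $s$.

Let $\Sigma=\bigcup_{F\in\mathcal C}X_F(w)$. For a cluster put $\Sigma^0=\Sigma$. For an end let $\Sigma^0$ be the part of $\Sigma$ strictly above a level $T_0$, chosen so large that only sets $X_G(w)$ with $G\in\mathcal C$ meet $\Sigma^0$. In either case $\Sigma^0$ is open in $X(w)$.

Suppose that $x\in\Sigma^0$, $s>0$ and $x-sy\in S$. We claim that $x-sy\in X(w_s)$, and that each face $F$ with $x-sy\in X_F(w_s)$ has the following properties:

(a) $F$ is contained in a member of $\mathcal C$.

(b) For $z\in F$ and $v'\in N_F$ one has $\langle y,Mz+v'\rangle=\beta+\langle y,v'\rangle\le\beta$.

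(c) All points of $X_F(w_s)$ near $x-sy$ belong to $\Sigma^0-sy$.

Indeed, let $v=w-Mx$. The smallest face containing $x$ belongs to $\mathcal C$, as does the face $G$ on which $\langle v,\cdot\rangle$ attains its maximum over $S$. Thus $y$ is parallel to both faces, so $x-sy\in X_G(w_s)$. As $v\in N_F$ we have $F\subset G$, which is (a). The function $\langle M^Ty,\cdot\rangle$ equals $\beta$ on $G$. Also $\langle y,v'\rangle\le0$ for $v'\in N_F$, because $x-sy\in F$ and $x\in S$. This gives (b).

For (c), let $z\in X_F(w_s)$ be near $x-sy$, and put $v'=w_s-Mz$. By (b), $\langle y,v'\rangle=0$. The constraints active at $x$ are constant along $y$, so $z+sy\in S$. Then $z+sy$ maximizes $\langle v',\cdot\rangle$ over $S$. It is therefore a point of $X(w)$ near $x$, and so lies in $\Sigma^0$. This proves the claim.

Define $\sigma(x)=\max\{s\mid x-sy\in S\}$. This is a finite piecewise affine function on $S$, and it is positive on $\Sigma^0$.

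CASE 1. $\mathcal C$ is a cluster. The minimum $s$ of $\sigma$ over $\Sigma$ is attained, and hence positive. By (c), $\Sigma-sy$ is closed and open in $X(w_s)$, so it determines a cluster $\mathcal C'$ at $w_s$. Either $\langle e,y\rangle=0$, or $\Sigma$ is compact and $\mathcal C'$ contains no wall. In both situations (b) shows that $\varphi_{\mathcal C'}$ vanishes where $\langle y,\cdot\rangle>\beta$. Thus $\mathcal C'$ has weight zero.

Take $x\in\Sigma$ with $\sigma(x)=s$, and let $F\in\mathcal C'$ be the smallest face containing $x-sy$. Then $y\notin L_F$, so by (b) some $a\in N_F$ has $\langle y,a\rangle<0$. For small $\epsilon>0$ the point $w'=w_s+\epsilon a$ lies in $K_F$, and $\mathcal C'$ induces a cluster of weight zero there. Since $\langle y,w'\rangle<\beta$, property (b) shows that $y$ is parallel to no member of this cluster. By (a), each member is therefore a proper subset of a member of $\mathcal C$. This contradicts the choice of $\mathcal C$, and proves the assertion for clusters.

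If $\mathcal C$ is an end then $\langle e,y\rangle=0$, so translation along $y$ preserves levels. The minimum of $\sigma$ over the points of $\Sigma$ at level $T$ is a positive affine function of $T$ for large $T$. This leaves two cases.

CASE 2. That minimum is eventually a constant $s$. Above a sufficiently high level, $\Sigma-sy$ is closed and open in $X(w_s)$, so it determines an end $\mathcal C'$ at $w_s$. By (b), $\psi_{\mathcal C'}$ vanishes where $\langle y,\cdot\rangle>\beta$, so $\mathcal C'$ has weight zero. The value $s$ is attained at all high levels, so some $F\in\mathcal C'$ has $y\notin L_F$. The second paragraph of Case 1 now produces an end of weight zero contradicting the choice of $\mathcal C$.

CASE 3. That minimum tends to infinity. Choose $s>0$ exceeding $\sigma$ on the compact set $\Sigma\setminus\Sigma^0$. Then $(\Sigma-sy)\cap S$ is nonempty and closed, and by (c) it is open in $X(w_s)$. By (b) its cluster has weight zero, which Case 1 has excluded. $\square$

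THEOREM 3.1 *Suppose that $S$ has a vertex and that (D1) and (D2) hold. Then $X(w)$ is nonempty and connected for every $w\in K$, and it is a single point for almost every $w\in K$. For $w\in K$, the set $X(w)$ is bounded if and only if $w\in\operatorname{int}K$.*

PROOF. By Proposition 3.1(i),

$$c+\sum_{\text{walls }F}[K_F+\mathbb R_+e]=1\quad\text{almost everywhere}. \tag{9}$$

By (7), the sets $K_F+\mathbb R_+e$ in this sum miss $\operatorname{int}K$. Hence $c=1$ almost everywhere on $K$. The solvable set is closed, so it equals $K$.

Distinct components of $X(w)$ determine disjoint clusters. Each has weight at least $1$ by Proposition 3.2, while (9) shows that the weights add up to at most $1$. Therefore $X(w)$ is connected.

If $X(w)$ is unbounded, the faces with $X_F(w)$ unbounded form an end. By Proposition 3.2 one of them is a wall, and (7) puts $w$ on the boundary of $K$. Conversely, (9) shows that the closed sets $K_F+\mathbb R_+e$, for walls $F$, cover the complement of $K$ and hence its boundary. By (7), a point of $K$ in such a set belongs to $K_F$ itself, so its solution set is unbounded. $\square$

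**4. Necessity of the sign conditions.** Uniqueness alone does not imply (D1). For example, the matrix $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ over $\mathbb R^2_+$ yields at most one solution for almost every $w$, and its solvable set consists of two opposite quadrants. We show that when the solvable set is convex, both conditions are necessary. Proposition 4.1 establishes (D1), and Proposition 4.2 then establishes (D2).

PROPOSITION 4.1 *Suppose that $S$ has a vertex and that $c=[K]$ almost everywhere. Then (D1) holds.*

PROOF. Suppose not, and let $G$ be a minimal face with $d_G<0$. It is not a vertex. Put $E=L_G^\perp$. Choose $p\in\operatorname{ri}N_G$ outside every subspace $ML_{F'}+L_{G'}^\perp$, with $F'$ and $G'$ faces, that does not contain $E$.

The identity $c=[K]$ holds outside finitely many hyperplanes. Evaluating it at $w+tp$ and letting $t\to+\infty$, we obtain

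$$[K+\mathbb Rp]=\sum_{F\in\mathcal G}[K_F+\mathbb Rp]\quad\text{almost everywhere}, \tag{10}$$

where $\mathcal G=\{F\mid d_F\ne0,\ p\in\operatorname{rc}K_F\}$. Every face $F\subset G$ with $d_F\neq0$ belongs to $\mathcal G$, and for it $K_F+\mathbb Rp=K_F+E$.

For $F\in\mathcal G$ write $p=Mh+v$ with $h\in\operatorname{rc}F$ and $v\in N_F$. Let $R'$ be the smallest face of $R$ containing $h$, and let $G'\supset F$ be the face with $v\in\operatorname{ri}N_{G'}$. The set $K_F+\mathbb Rp$ is invariant under translation by the subspace

$$V_F=M(\operatorname{span}R')+L_{G'}^\perp .$$

By Lemma 2.1 and the choice of $p$, we have $V_F\supset E$. We show that $V_F\ne E$ unless $F\subset G$.

Suppose that $V_F=E$ and $F\not\subset G$. Then $h\ne0$, since otherwise $v=p$ and $G'=G$. The equality $V_F=E$ gives

$$L_G\subset L_{G'},\qquad M(\operatorname{span}R')\perp L_G,\qquad \dim G'=\dim G+\dim R',$$

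where the last equation uses $d_F\neq0$. As $d_G\ne0$, the spaces $L_G$ and $\operatorname{span}R'$ meet only at the origin. Therefore $L_{G'}=L_G\oplus\operatorname{span}R'$.

By Lemma 2.1 some face $F'$ of $G'$ has $L_{F'}=\operatorname{span}R'$ and $\operatorname{rc}F'=R'$. If $z\in L_{F'}$ and $Mz\perp L_{F'}$, then $Mz\perp L_{G'}$, so $M_Fz=0$ and $z=0$. Thus $d_{F'}\ne0$ and $F'\in\mathcal G$. The recession cone of $K_{F'}+\mathbb Rp$ contains $N_{F'}+E$, which has nonempty interior because $E\supset ML_{F'}$. This cone lies in $(\operatorname{rc}G)^\circ$, which is the union of the cones $N_{\{z\}}+E$ over the vertices $z$ of $G$. So for some such vertex the recession cones of $K_{F'}+\mathbb Rp$ and $K_{\{z\}}+\mathbb Rp$ have a common interior point. These two sets then overlap in an open set. As $F'$ is not a vertex, this contradicts (10).

Call a function *negligible* if it agrees almost everywhere with a finite linear combination of characteristic functions of polyhedra, each invariant under some subspace properly containing $E$. We have just shown that the terms of (10) with $F\not\subset G$ are negligible.

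Next apply Proposition 3.1(i) with $G$ in place of $S$. The sets $K_F$ for that problem are our sets $K_F+E$. If $F$ is a wall of that problem with escape direction $x$, then $K_F+E$ is invariant along $Mx$, and $Mx\notin E$ because $d_G\neq0$. Constants are also negligible. Hence $\sum_{F\subset G}\operatorname{sgn}(d_F)[K_F+E]$ is negligible. Subtracting this sum from (10), and using the minimality of $G$, we find that

$$[K+\mathbb Rp]-2[MG+E]$$

is negligible.

The polyhedron $MG+E$ has nonempty interior and lineality space $E$, and it is contained in $K+\mathbb Rp$. If $K+\mathbb Rp$ has a lineality space larger than $E$, then $[MG+E]$ is negligible. So in any case there is a negligible function $g$ with two properties: it is not almost everywhere zero, and it vanishes almost everywhere outside a polyhedron whose lineality space is $E$.

For $r\notin E$, the operation $g\mapsto g(\cdot+r)-g$ preserves the second property. It also preserves the first, since otherwise $g$ would be periodic along $r$ and the polyhedron would contain a line in that direction. But finitely many such operations, one for each term, annihilate a negligible function. This is a contradiction. $\square$

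A wall violating (D2) would make the number of solutions jump inside $K$, unless other walls in the same hyperplane canceled the jump. The next proof shows that complete cancellation is impossible.

PROPOSITION 4.2 *Under the hypotheses of Proposition 4.1, (D2) holds.*

PROOF. We already have (D1). Let $F$ be a minimal wall violating (D2), with escape direction $x$. By Lemma 2.3, $y_0:=y_F$ belongs to $\operatorname{rc}F$. Let $H=\{w\mid\langle y_0,w\rangle=\beta_F\}$ be the hyperplane spanned by $K_F$. The set $K$ has points above $H$ because $M^Ty_0\notin N_F$, and points below $H$ because $-e\in\operatorname{rc}K$. Hence $\operatorname{ri}K_F\subset\operatorname{int}K$.

The first sum in $\varphi$ equals $1$ almost everywhere on $K$, so the second sum is almost everywhere constant there. When we cross $H$ in the direction $e$ at a generic point $w$ of $K_F$, that sum changes by the total of $\operatorname{sgn}\langle e,y_G\rangle$ over the walls $G$ with $w\in K_G\subset H$. Call a wall $G$ *opposite* if $K_G\subset H$ and $y_G$ is a negative multiple of $y_0$. As $F$ contributes $+1$, the closed sets $K_G$ of the opposite walls cover $K_F$.

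We next construct a chain of walls $F=F_0\supset F_1\supset\dots\supset F_\ell$, all with escape direction $x$, and write $y_i=y_{F_i}$ and $\beta_i=\beta_{F_i}$. If $F_i$ has a facet whose normal $a$ satisfies $\langle a,x\rangle=0>\langle a,y_i\rangle$, let $F_{i+1}$ be that facet. Otherwise stop. Lemma 2.3 and the minimality of $F$ give $y_i\in\operatorname{rc}F_i$ for all $i$, and

$$M^Ty_i\in N_{F_i},\qquad\langle M^Ty_i,y_{i-1}\rangle<0,\qquad\langle M^Ty_j,y_i\rangle=0\qquad(1\le j\le i\le\ell). \tag{11}$$

By the stopping rule, $tx-y_\ell\in\operatorname{rc}F_\ell$ for large $t$.

Put $P_i=MF_i+N_F$. The kernel of $(z,v)\mapsto Mz+v$ on $L_F\times L_F^\perp$ is spanned by $(x,-Mx)$, so $\dim P_i=n-1-i$. Also $-My_\ell=M(tx-y_\ell)-tMx$ belongs to $\operatorname{rc}P_\ell$.

For $i=0,\dots,\ell$ in turn, discard the opposite walls $G$ for which $K_G\cap P_i$ has lower dimension than $P_i$. After step $i$ the remaining sets $K_G$ still cover $P_i$. We can therefore select an opposite wall $G$ such that

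$$\dim(K_G\cap P_i)=n-1-i\quad(0\le i\le\ell),\qquad -My_\ell\in\operatorname{rc}K_G. \tag{12}$$

Let $x'$ be its escape direction. Define $G_0=G$ and $G_i=\{z\in G_{i-1}\mid\langle M^Ty_i,z\rangle=\beta_i\}$.

Suppose that $z\in G$, $v\in N_G$ and $Mz+v\in P_i$. For $1\le j\le i$ we have $\langle y_j,Mz+v\rangle=\beta_j$, while $\langle M^Ty_j,z\rangle\le\beta_j$ and $\langle y_j,v\rangle\le0$. So $(z,v)$ belongs to

$$Q_i=G_i\times\bigl(N_G\cap\{y_1,\dots,y_i\}^\perp\bigr).$$

Similarly, the nonpositive numbers $\langle M^Ty_j,x'\rangle$ and $\langle y_j,-Mx'\rangle$ add up to zero. Hence $(x',-Mx')$ is a recession direction of $Q_i$. That direction is annihilated by $(z,v)\mapsto Mz+v$, so (12) gives $\dim Q_i\ge n-i$.

We show by induction that $\dim G_i=\dim G-i$ and $y_i\in\operatorname{rc}G_i$. For $i=0$ we have $y_0\in R\cap L_G=\operatorname{rc}G$. If the assertion holds for $i-1$, the strict inequality in (11) shows that $G_i$ is a proper face of $G_{i-1}$. The bound on $\dim Q_i$ then forces $G_i$ to be a facet of $G_{i-1}$, and $y_i$ to be orthogonal to $N_G$. Thus $y_i\in\operatorname{rc}G$, and the equations in (11) give $y_i\in\operatorname{rc}G_i$.

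Now $x'$ is an escape direction of each $G_i$, and $y_i\in Y_{G_i}$. Therefore

$$\operatorname{adj}M_{G_i}=\epsilon_i\,x'y_i^T$$

for real numbers $\epsilon_i$, and $\epsilon_0<0$ because $G$ is opposite. The normal $a$ of the facet $G_i$ of $G_{i-1}$ is a positive multiple of the projection of $M^Ty_i$ onto $L_{G_{i-1}}$. Hence $\langle M^Ty_i,a\rangle>0$ and, by (11), $\langle a,y_{i-1}\rangle<0$. Formula (6) reads

$$\epsilon_{i-1}\langle a,y_{i-1}\rangle=-\epsilon_i\langle M^Ty_i,a\rangle .$$

It follows that every $\epsilon_i$ is negative.

Finally, (12) gives $-My_\ell=Mh+v$ with $h\in\operatorname{rc}G$ and $v\in N_G$. Then $h+y_\ell$ is an escape direction of $G$, so $h+y_\ell=tx'$ with $t>0$. Consequently $tx'-y_\ell\in R\cap L_{G_\ell}=\operatorname{rc}G_\ell$. Since $\operatorname{rc}G_\ell$ contains no line, some facet of $G_\ell$ has a normal $a$ with $\langle a,y_\ell\rangle<0$, and then $\langle a,x'\rangle<0$ too. By (5) the determinant of that facet is $\epsilon_\ell\langle a,x'\rangle\langle a,y_\ell\rangle<0$, which contradicts (D1). $\square$

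We now let $u$ vary and allow $S(u)$ to contain lines. For an index set $I$, let $A_I$ consist of the rows of $A$ with indices in $I$, and let $M_I$ be the section of $M$ in $\ker A_I$. As in [13], $\mathcal J(u)$ denotes the collection of active index sets at points of $S(u)$. It is in one-to-one correspondence with the faces of $S(u)$.

Suppose that the section of $M$ in $\ker A$ has a determinant of nonzero sign $\delta$. We call $I$ *admissible* if it meets two requirements:

- $\delta\det M_I\ge0$.
- Whenever $x\ne0$ satisfies
$$A_Ix=0,\qquad Ax\le0,\qquad -Mx\in\operatorname{pos}\{a_i,\ i\in I\},$$
the vector $y\in\ker A_I$ defined by $\delta\operatorname{adj}M_I=xy^T$ satisfies $M^Ty\in\operatorname{pos}\{a_i,\ i\in I\}$.

Admissibility does not depend on $u$, and its second requirement is automatic unless $M_I$ has nullity one. We can now state the main result.

THEOREM 4.1 *Suppose that the section of $M$ in $\ker A$ is nonsingular, and let $U_0$ be any set of vectors $u$ with $S(u)\neq\emptyset$. The following are equivalent:*

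(i) *For each $u\in U_0$, problem (1) has exactly one solution for almost every $w\in K(u)$.*

(ii) *For each $u\in U_0$, the set of $w$ for which (1) is solvable is convex, and (1) has at most one solution for almost every $w$.*

(iii) *For each $u\in U_0$ and every $w\in K(u)$, the solution set of (1) is nonempty and connected.*

(iv) *Every $I\in\bigcup_{u\in U_0}\mathcal J(u)$ is admissible.*

*When these hold, the solution set for $u\in U_0$ and $w\in K(u)$ is bounded if and only if $w\in\operatorname{int}K(u)$.*

PROOF. It suffices to consider one $u$. Suppose first that $\ker A=\{0\}$. Then (iv) says that (D1) and (D2) hold, so Theorem 3.1 gives (iii) and the last assertion. For almost every $w$ the solution set is finite, so (iii) implies (i). The solvable set is closed, so (i) implies (ii). Under (ii) the solvable set is $K(u)$ and $c=[K(u)]$ almost everywhere, and Propositions 4.1 and 4.2 give (iv).

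In general, partition vectors and $M$ according to $\mathbb R^n=(\ker A)^\perp\oplus\ker A$. The block $M_{22}$ is nonsingular. Eliminating $x_2$ turns (1) into a problem over $S(u)\cap(\ker A)^\perp$, which has a vertex, with data

$$M'=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad w'=w_1-M_{12}M_{22}^{-1}w_2 .$$

The vector $w$ is feasible exactly when $w'$ is, and the two solution sets are affinely homeomorphic. We have $\det M_I=\det M_{22}\det M'_I$, and the leading block of $\operatorname{adj}M_I$ is $(\det M_{22})\operatorname{adj}M_I'$. The vectors $x$ and $y$ in the definition of admissibility satisfy $Mx=(M'x_1,0)$ and $M^Ty=(M'^Ty_1,0)$. So admissibility is the same for the two problems, and the first case applies. $\square$

For $S(u)=\mathbb R^n_+$, the implication from (ii) to (iv) contains Stone's conjecture. We emphasize that (iv) includes the adjugate condition. We do not claim that, over a general polyhedron, this condition follows from (D1) and convexity of the solvable set.

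The following example shows that the hypothesis on $\ker A$ cannot be dropped.

EXAMPLE 4.1 Let the rows $n_1,\dots,n_6$ of a matrix $N$ be the outer unit normals of a regular hexagon in counterclockwise order, with indices taken modulo 6. With $e_i$ denoting the coordinate vectors of $\mathbb R^6$, put $g_i=e_{i-1}+e_{i+1}-e_i$, so that $N^Tg_i=0$. Define

$$S=\mathbb R^2\times\bigl(\mathbb R^6_++\operatorname{pos}\{g_1,\dots,g_6\}\bigr),\qquad M(t,z)=(Bz,-Nt),$$

where

$$B=\begin{bmatrix}1&0&-1&1&0&-1\\0&1&0&0&-1&0\end{bmatrix}.$$

For $w=(p,-q)$, solvability requires $\langle g_i,q\rangle\ge0$ for all $i$. When these inequalities are strict, $\{t\mid Nt\le q\}$ is a hexagon with six edges. A solution then consists of a point $t$ of this hexagon and a vector $z\ge0$, supported on the constraints active at $t$, with $Bz=p$.

The six cones spanned by consecutive columns of $B$ are the four quadrants, once each, and two lines. So the solvable set is the convex cone given by $\langle g_i,q\rangle\ge0$, and (i) and (ii) hold. However, the face $\mathbb R^2\times\operatorname{pos}\{e_i,e_{i+1}\}$ has a positive determinant for $i=1,2$ and a negative one for $i=4,5$. Moreover, for $p=(1,0)$ and $q=(1,\dots,1)$ the solution set has two components, lying over opposite edges of the hexagon.

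**5. Local solutions and nonlinear variational inequalities.** Let $x_0$ solve (1) for $(u_0,w_0)$, and put $v_0=w_0-Mx_0$. Let $I_0$ be the active set at $x_0$. Following [13], define

$$\mathcal J_0(u)=\{I\in\mathcal J(u)\mid I\subset I_0,\ v_0\in\operatorname{pos}\{a_i,\ i\in I\}\}.$$

For $S(u)\ne\emptyset$, let $C(u)$ be the set of maximizers of $\langle v_0,\cdot\rangle$ over $\{h\mid A_{I_0}h\le(u-u_0)_{I_0}\}$. This set is nonempty, and its lineality space is $\ker A_{I_0}$. Its recession cone is the critical cone $C_0=C(u_0)$.

At a point of $C(u)$ with active set $I$, the normal cone is $\operatorname{pos}\{a_i,\ i\in I\}+\mathbb Rv_0$. Only finitely many cones $\operatorname{pos}\{a_i,\ i\in I\}$ occur. For $(u,w,x)$ near $(u_0,w_0,x_0)$, problem (1) is therefore equivalent to

$$w-w_0\in Mh+N_{C(u)}(h),\qquad h=x-x_0. \tag{13}$$

This is the reduction of [13, Proposition 3.2]. The solutions of (13) are positively homogeneous in $(u-u_0,w-w_0)$. By scaling, if $U_0$ is convex and contains $u_0$, then the active sets occurring in the sets $C(u)$, $u\in U_0$, are exactly the members of $\bigcup_{u\in U_0}\mathcal J_0(u)$.

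The next theorem is the counterpart of [13, Theorem 4.2] in which determinants may vanish.

THEOREM 5.1 *Suppose that $\det M_{I_0}$ has nonzero sign $\delta$. Let $U_0$ be a convex set containing $u_0$ on which $S(u)\neq\emptyset$. The following are equivalent:*

(i) *For every sufficiently small neighborhood $X'$ of $x_0$ there are neighborhoods $U'$ of $u_0$ in $U_0$ and $W'$ of $w_0$ such that, for each $u\in U'$ and almost every $w\in W'$, problem (1) has exactly one solution in $X'$.*

(ii) *For every sufficiently small neighborhood $X'$ of $x_0$ there are such neighborhoods $U'$ and $W'$ such that, for every $(u,w)\in U'\times W'$, the solutions of (1) in $X'$ form a nonempty compact connected set.*

(iii) *One has $\delta\det M_I\ge0$ for each $I\in\bigcup_{u\in U_0}\mathcal J_0(u)$, and $h=0$ is the only solution of $0\in Mh+N_{C_0}(h)$.*

*When these hold, there is a constant $\lambda$ such that all the local solutions satisfy*

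$$\|x-x_0\|\le\lambda(\|u-u_0\|+\|w-w_0\|).$$

PROOF. Suppose that (iii) holds. An escape direction for a face of $C(u)$ would be a nonzero solution of $0\in Mh+N_{C_0}(h)$, so there is none. Theorem 4.1 therefore applies to (13) for each $u\in U_0$, and all solution sets are bounded. The set of feasible constant terms then has no boundary point, so it is $\mathbb R^n$. Hence every solution set of (13) is nonempty, compact and connected.

The triples $(u-u_0,w-w_0,h)$ satisfying (13) form a closed cone that contains no $(0,0,h)$ with $h\ne0$. This gives the stated bound. For $(u,w)$ near $(u_0,w_0)$ all solutions of (13) are therefore small, and (ii) follows.

As almost every $w$ yields finitely many solutions, (ii) implies (i).

Suppose that (i) holds, and fix $u\in U_0$. For almost every $w$, problem (13) has finitely many solutions. Multiply $(u-u_0,w-w_0)$ by $1/k$, where $k$ is a large integer. The parameters then lie in $U'\times W'$, and all the solutions lie in $X'-x_0$. Excluding a null set for each $k$, we see that (13) has exactly one solution for almost every $w\in\mathbb R^n$. Theorem 4.1 gives the determinantal inequalities, and it shows that all solution sets of (13) are bounded. For $(u,w)=(u_0,w_0)$ that solution set is a cone, so it is $\{0\}$. $\square$

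Thus almost everywhere uniqueness forces $x_0$ to be isolated and to have degree $\delta$. A standard degree argument (compare Gowda and Pang [9]) transfers this information to nonlinear problems.

COROLLARY 5.1 *Let $f$ be a continuous function of $(q,x)$ near $(q_0,x_0)$, with $\|f(q,x)-f(q_0,x)\|\le\phi\|q-q_0\|$ for some constant $\phi$. Suppose that $f(q_0,\cdot)$ has derivative $M$ at $x_0$, and that $x_0$ solves*

$$0\in f(q,x)+N_{S(u)}(x) \tag{14}$$

*for $(q_0,u_0)$. Put $w_0=Mx_0-f(q_0,x_0)$. Assume that $\det M_{I_0}\ne0$, and that statement (i) of Theorem 5.1 holds for $U_0=\{u_0\}$. Then there are a neighborhood $X'$ of $x_0$ and a constant $\lambda$ with the following property. For all $(q,u)$ near $(q_0,u_0)$ with $S(u)\ne\emptyset$, problem (14) has a solution in $X'$, and each such solution satisfies*

$$\|x-x_0\|\le\lambda(\|q-q_0\|+\|u-u_0\|).$$

PROOF. Let $\Phi$ be the normal map of $M$ over $C_0$. It is positively homogeneous, and by Theorem 5.1 it vanishes only at the origin. Hence $\|\Phi(z)\|\ge\gamma\|z\|$ for some $\gamma>0$, and $\Phi$ has degree $\delta$.

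As in (13), problem (14) is locally equivalent to $\Psi(z)=0$, where $\Psi$ is the normal map of $h\mapsto f(q,x_0+h)+v_0$ over $C(u)$. The projection onto $C(u)$ is a Lipschitz continuous function of $(u,z)$ by [13, Lemma 3.2]. There is therefore a constant $\kappa$ such that, for small $z$ and for $(q,u)$ near $(q_0,u_0)$,

$$\|\Psi(z)-\Phi(z)\|\le\tfrac12\gamma\|z\|+\kappa(\|q-q_0\|+\|u-u_0\|).$$

Homotopy invariance of the degree gives a zero of $\Psi$, and the same inequality bounds all its small zeros. $\square$
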